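# A SHORT PROOF OF ε-OPTIMALITY FOR RECURSIVE SELF-TUNING CONTROL

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give an elementary proof that Borkar's recursive self-tuning controller for finite Markov chains is almost surely consistent and, for a small exploration probability, ε-optimal. The hypotheses are irreducibility, a Lyapunov condition on the mean likelihood gradient, and a penalty that dominates outside the parameter set. The original proof uses the last of these tacitly, and an example shows that it cannot be omitted. One contraction estimate, in an explicit norm, handles both the estimator and the value iteration. No differential equations are used.

**1. Introduction.** Borkar [3] made the self-tuning controller of Mandl [13] recursive by running a stochastic gradient ascent on the log-likelihood alongside a relative value iteration. He showed that both recursions converge and that the resulting control is ε-optimal (Theorems 3.1, 4.1 and 4.2 of [3]). The analysis of the estimator passes through measure-valued trajectories and a limiting o.d.e. That of the value iteration needs two more o.d.e.s, a convergence theorem for nonexpansive flows, a converse Lyapunov theorem and a resetting argument.

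We know of no later proof of the whole result. General theorems now exist for controlled Markov noise [4], [14] and for relative value iteration with diminishing steps [1], but they rest on the same o.d.e. methods. For the value iteration there are also discrete arguments. The damped Bellman operator of [15] contracts the span after several steps [6], and value iteration with converging parameters is studied in [7], [9]. For finite control sets, [10] obtains contraction over blocks of steps from an error bound. Closest to us are Chen, Chen, Si and Wang [5]. Also for finite control sets, they turn a multistep hitting estimate into a one-step contraction, in a seminorm defined by a supremum over nonstationary policies.

Our proof rests on two observations. First, the damped relative value operator, normalizing term included, is a contraction in a *norm* given by a one-line formula. So no multistep estimate and no separate stability proof are needed for the value iteration. The formula uses geometrically weighted sums of sorted coordinates, a device taken from the work of Hendrickx and Tsitsiklis [8] on consensus.

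Second, the same contraction deals with the estimator. It solves an auxiliary control problem whose running cost is the rate of decrease of the Lyapunov function, and the solution turns the Markov noise into a convergent series. This adapts the Poisson equation and perturbed Lyapunov function methods [2], [11], [12]. Because we use an optimality equation in place of a Poisson equation, it does not matter how the control changes from step to step.

Section 2 describes the scheme and proves the contraction. Sections 3 and 4 prove the three theorems of [3], under their original numbers. Beyond elementary facts, we use only Banach's fixed point theorem, the convergence of $L^2$-bounded martingales, and the strong law for bounded martingale differences. The printed hypotheses of [3] need corrections, which are explained in Section 2 and the appendix.

**2. Preliminaries.** Let $S=\{1,\dots,d\}$, let $D$ be a compact metric space, and let $A\subset\mathbb R^m$ be compact and convex. The transition probabilities $p(i,j,u,\theta)$ and the cost $k(i,u)$ are continuous in $u\in D$ and $\theta\in A$. The true parameter is $\theta_0\in A$, and we write $p(i,j,u)=p(i,j,u,\theta_0)$. Under any control strategy, the states $X_n$ and the controls $U_n$ satisfy

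$$P(X_{n+1}=j\mid\mathcal F_n,U_n)=p(X_n,j,U_n),\qquad \mathcal F_n=\sigma(X_0,U_0,\dots,U_{n-1},X_n).$$

A stationary randomized strategy is a tuple $\Phi=(\phi_1,\dots,\phi_d)$ of probability measures on $D$. We assume that each matrix $P[\Phi]=\big(\int p(i,j,u)\,\phi_i(du)\big)_{i,j}$ is irreducible. Let $\pi[\Phi]$ be its invariant law and put $\widehat\pi[\Phi](i,du)=\pi[\Phi](i)\phi_i(du)$. Fix a probability measure $\psi$ on $D$. As in [3], $\Phi$ is called *$a$-thick* if $\phi_i\ge a\psi$ for all $i$.

The scheme uses the following data:

- an exploration probability $a\in(0,1)$;
- decreasing steps $a_n\in(0,1)$ with $\sum a_n=\infty$ and $\sum a_n^2<\infty$;
- a continuous extension $G(i,j,u,\theta)$ of $\nabla_\theta\ln p(i,j,u,\theta)$ to $\theta\in\mathbb R^m$, with Euclidean norm $|G|\le K$ for some $K>0$;
- a penalty $W:\mathbb R^m\to[0,\infty)$ with Lipschitz gradient, and a gain $\overline K>0$;
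- a Borel retraction $\theta\mapsto[\theta]$ onto $A$ that is continuous at $\theta_0$, such as the radial one of [3].

Write $\mathbf 1=(1,\dots,1)$, $G_n=G(X_n,X_{n+1},U_n,\theta(n))$ and

$$q_n(i,u)=k(i,u)+\sum_jp(i,j,u,[\theta(n)])h_n(j).$$

From arbitrary fixed $\theta(0)\in\mathbb R^m$ and $h_0\in\mathbb R^d$, the recursions are

$$\theta(n+1)=\theta(n)+a_n\big(G_n-\overline K\nabla W(\theta(n))I\{\theta(n)\notin A\}\big),\tag{2.1}$$

$$h_{n+1}(i)=h_n(i)+a_n\big(\min_uq_n(i,u)-h_n(i)-h_n(1)\big).\tag{2.2}$$

Given $\mathcal F_n$, the control $U_n$ has law $(1-a)\delta_{Z_n}+a\psi$, where $Z_n$ is an $\mathcal F_n$-measurable minimizer of $q_n(X_n,\cdot)$.

The stationary mean of $G$ under $\Phi$ is

$$g(\Phi,\theta)=\int\overline G(\cdot,\cdot,\theta)\,d\widehat\pi[\Phi],\qquad\text{where }\ \overline G(i,u,\theta)=\sum_jp(i,j,u)G(i,j,u,\theta).$$

For the value of $a$ in use, we assume that there is a $C^1$ function $V:\mathbb R^m\to[0,\infty)$, vanishing exactly at $\theta_0$, such that:

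(H1) $\langle\nabla V(\theta),g(\Phi,\theta)\rangle<0$ for all $\theta\in A\setminus\{\theta_0\}$ and all $a$-thick $\Phi$.

(H2) $\overline K\langle\nabla V,\nabla W\rangle>K|\nabla V|$ outside $A$.

These ask for no more than the proof in [3] uses. Condition (A2)(ii) of [3] concerns the gradient of a relative entropy $F$, and enters only through the identity $g=-\nabla_\theta F$, which is (3.9) there. Our (H1) is that condition stated directly for $g$, without uniformity. This reading corrects two slips. The identity needs the invariant law in $F$ to be taken under $\theta_0$, and the printed inequality has the wrong sign, as the convex example following it shows. We do not assume (A1), (A2)(i) or (A2)(iii).

Condition (A3) of [3] and the choice of gain there read $\langle\nabla V,\nabla W\rangle\ge\overline a>0$ outside $A$ and $\overline K\ge2K/\overline a$. They imply (H2) if $V$ is normalized so that $|\nabla V|<2$ outside $A$. No normalization is stated in [3], but the proof of its Theorem 3.1 takes for granted that $V$ decreases along $g-\overline K\nabla W$ outside $A$, whichever extension $G$ is chosen. At a given point outside $A$ the extension can equal any vector of length at most $K$, so this is exactly (H2). Without it, both consistency and ε-optimality can fail (see the appendix).

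We now construct the norm. The matrices $P[\Phi]$ are irreducible and form a compact set. Hence there is $c\in(0,1/6]$ such that, for every $\Phi$ and every nonempty proper subset $B$ of $S$,

$$\sum_{j\notin B}P[\Phi]_{ij}\ge6c\quad\text{for some }i\in B.\tag{2.3}$$

Let $x_{[1]}\ge\dots\ge x_{[d]}$ be the sorted coordinates of $x\in\mathbb R^d$, and put

$$\eta=c^d,\qquad\Lambda(x)=\sum_{l=1}^dc^lx_{[l]},\qquad\|x\|=\Lambda(x)+\Lambda(-x)+\eta|x_1|.$$

The function $\Lambda$ is the maximum of $\sum_lc^lx_{\sigma(l)}$ over all permutations $\sigma$, so it is sublinear and $\|\cdot\|$ is a seminorm. Since $c\le1/6$, we have $\|x\|\le\|x\|_\infty$. Note also that $\Lambda(x)+\Lambda(-x)$ is unchanged when a multiple of $\mathbf 1$ is added to $x$.

LEMMA 2.1. *$\|\cdot\|$ is a norm, and for all $\Phi$ and $x$,*

$$\big\|\tfrac12(x+P[\Phi]x-x_1\mathbf 1)\big\|\le(1-\eta/2)\|x\|.$$

Proof. Let $P=P[\Phi]$ and $y=\frac12(I+P)x$. Denote the gaps by $s_l=x_{[l]}-x_{[l+1]}$ for $l<d$, with $s_d=0$, and their sum by $s=x_{[1]}-x_{[d]}$.

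For $l<d$, let $B$ index the $l$ largest coordinates of $x$. Row $i$ of $\frac12(I+P)$ puts mass at least $3c$ outside $B$ for every $i\notin B$ and, by (2.3), for some $i\in B$. Each of these $d-l+1$ indices has $y_i\le x_{[1]}-3cs_l$. Therefore

$$y_{[l]}-x_{[l]}\le s_1+\dots+s_{l-1}-3cs_l,$$

and this is trivially true for $l=d$ as well. Multiply by $c^l$ and sum. For $l<d$, the coefficient of $s_l$ on the right is $\sum_{t>l}c^t-3c^{l+1}\le-c^{l+1}\le-\eta$. Thus $\Lambda(y)\le\Lambda(x)-\eta s$, and likewise $\Lambda(-y)\le\Lambda(-x)-\eta s$.

The vector $z=y-\frac12x_1\mathbf 1$ has $|z_1|=\frac12|(Px)_1|\le\frac12(|x_1|+s)$. Combining the three estimates gives

$$0\le\|z\|\le\|x\|-\tfrac\eta2(|x_1|+s)\le\|x\|-\tfrac\eta2\|x\|_\infty.$$

Hence $\|x\|>0$ for $x\ne0$, and the inequality follows from $\|x\|\le\|x\|_\infty$. ∎

For $\alpha\in[0,1)$ and $r\in C(S\times D)$, define maps of $\mathbb R^d$ by

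$$(Tx)_i=\min_{\phi\ge\alpha\psi}\int\Big(r(i,u)+\sum_jp(i,j,u)x_j\Big)\phi(du),\qquad Hx=\tfrac12(x+Tx-x_1\mathbf 1).$$

The minimum is over probability measures. It is attained at $(1-\alpha)\delta_u+\alpha\psi$, where $u$ minimizes the integrand.

LEMMA 2.2. *$H$ is a $(1-\eta/2)$-contraction for $\|\cdot\|$. The equation*

$$Tf=f+f(1)\mathbf 1\tag{2.4}$$

*has a unique solution $f$, which depends continuously on $r$. Moreover, $f(1)=\int r\,d\widehat\pi[\Phi]$ for some $\alpha$-thick $\Phi$.*

Proof. If $\Phi'$ and $\Phi''$ attain the minima in $Tx$ and $Ty$, then coordinatewise

$$P[\Phi'](x-y)\le Tx-Ty\le P[\Phi''](x-y).$$

Mixing $\phi_i'$ and $\phi_i''$ separately for each $i$ gives a $\Phi$ with $Tx-Ty=P[\Phi](x-y)$. Lemma 2.1 now yields the contraction. Equation (2.4) says that $Hf=f$, so it has a unique solution.

Replacing $r$ by $\tilde r$ moves $H$ by at most $\frac12\|r-\tilde r\|_\infty$, and hence moves its fixed point by at most $\|r-\tilde r\|_\infty/\eta$. For the last claim, take $\Phi$ attaining the minima in $Tf$ and integrate (2.4) against $\pi[\Phi]$. ∎

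Both convergence proofs will end with the following standard fact.

LEMMA 2.3. *Let $v_n,b_n\ge0$ satisfy*

$$v_{n+1}\le v_n-a_nb_n+o(a_n)+e_n,$$

*where $\sum e_n$ converges. If $\inf\{b_n:v_n\ge\varepsilon\}>0$ for each $\varepsilon>0$, then $v_n\to0$.*

Proof. Put $v_n'=v_n+\sum_{l\ge n}e_l$. Then $v_n'-v_n\to0$ and $v'_{n+1}\le v_n'-a_nb_n+o(a_n)$. Given $\varepsilon>0$, there is thus a $\kappa>0$ such that, for all large $n$,

$$v'_n\ge\varepsilon\ \Rightarrow\ v'_{n+1}\le v_n'-\kappa a_n,\qquad v_n'<\varepsilon\ \Rightarrow\ v'_{n+1}<2\varepsilon.$$

Since $\sum a_n=\infty$, some such $n$ has $v_n'<\varepsilon$. From then on the sequence stays below $2\varepsilon$. ∎

**3. Consistency of the estimates.** We first check that the penalty confines the iterates.

LEMMA 3.1. *All the $\theta(n)$ lie in a nonrandom closed ball.*

Proof. Let $w=\overline KW$, and let $L$ be a Lipschitz constant for $\nabla w$. By (H2), $|\nabla w|>K$ outside $A$. If $\theta(n)\notin A$, then $y=G_n-\nabla w(\theta(n))$ satisfies

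$$2\langle\nabla w(\theta(n)),y\rangle=|G_n|^2-|\nabla w(\theta(n))|^2-|y|^2\le-|y|^2.$$

Once $La_n\le1$, it follows that

$$w(\theta(n+1))\le w(\theta(n))-\tfrac12a_n(1-La_n)|y|^2\le w(\theta(n)).$$

If $\theta(n)\in A$, then $\theta(n+1)$ is within distance $K$ of $A$. The finitely many steps with $La_n>1$ have nonrandom bounds. So $w(\theta(n))$ is bounded by a nonrandom constant.

It remains to show that $w(\theta)\ge K\operatorname{dist}(\theta,A)$. Since $w\ge0$, the function $z\mapsto w(z)+K|z-\theta|$ has a minimizer $z$. At that point $|\nabla w(z)|\le K$, so $z\in A$. Minimality also gives $K|z-\theta|\le w(\theta)$. ∎

THEOREM 3.1. *Under the assumptions of Section 2, $\theta(n)\to\theta_0$ a.s.*

Proof. Let $f_\theta$ solve (2.4) for $\alpha=a$ and

$$r(i,u)=-\langle\nabla V(\theta),\overline G(i,u,\theta)\rangle.$$

By Lemma 2.2, $f_\theta$ is continuous in $\theta$, and $f_\theta(1)=-\langle\nabla V(\theta),g(\Phi,\theta)\rangle$ for some $a$-thick $\Phi$ depending on $\theta$. Put

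$$b(\theta)=f_\theta(1)+\overline K\langle\nabla V(\theta),\nabla W(\theta)\rangle I\{\theta\notin A\}.$$

Then $b(\theta_0)=0$, because $\nabla V(\theta_0)=0$. Elsewhere $b>0$, by (H1) in $A$, and by (H2) and $|g|\le K$ outside $A$. Also, $b$ is lower semicontinuous, since its second term is continuous and positive on the open set $A^c$ and vanishes on $A$. Hence $b$ is bounded away from zero on every compact set not containing $\theta_0$.

Write $f_n=f_{\theta(n)}$ and

$$Y_n=-\langle\nabla V(\theta(n)),G_n\rangle+f_n(X_{n+1})-f_n(X_n),\qquad M_n=Y_n-E[Y_n\mid\mathcal F_n].$$

The conditional law of $U_n$ dominates $a\psi$, so (2.4) gives $E[Y_n\mid\mathcal F_n]\ge f_n(1)$. Equivalently,

$$\langle\nabla V(\theta(n)),G_n\rangle\le-f_n(1)+f_n(X_{n+1})-f_n(X_n)-M_n.\tag{3.1}$$

On the ball of Lemma 3.1, both $\nabla V$ and $\theta\mapsto f_\theta$ are bounded and uniformly continuous, and $\theta(n+1)-\theta(n)=O(a_n)$. Thus $f_{n+1}-f_n\to0$, and by (2.1) and (3.1),

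$$\begin{aligned}V(\theta(n+1))-V(\theta(n))&=\langle\nabla V(\theta(n)),\theta(n+1)-\theta(n)\rangle+o(a_n)\\&\le-a_nb(\theta(n))+o(a_n)+e_n,\end{aligned}$$

where

$$e_n=a_n\big(f_{n+1}(X_{n+1})-f_n(X_n)\big)-a_nM_n.$$

The differences in parentheses have bounded partial sums and $a_n\downarrow0$, so their contribution to $\sum e_n$ converges by Dirichlet's test. The $M_n$ are uniformly bounded martingale differences and $\sum a_n^2<\infty$, so $\sum a_nM_n$ converges a.s.

Lemma 2.3 now gives $V(\theta(n))\to0$ a.s. The bounded sequence $\theta(n)$ therefore has no limit point other than $\theta_0$. ∎

**4. ε-Optimality of the scheme.** From now on, $T$ and $H$ correspond to $\alpha=0$ and $r=k$. Let $V^*$ be the solution of (2.4), and put

$$\beta=V^*(1),\qquad q(i,u)=k(i,u)+\sum_jp(i,j,u)V^*(j).$$

Then (2.4) is the dynamic programming equation

$$\min_uq(i,u)=V^*(i)+\beta,\qquad i\in S.\tag{4.1}$$

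THEOREM 4.1. *Under the assumptions of Section 2, $h_n\to V^*$ a.s.*

Proof. Fix a sample path on which $\theta(n)\to\theta_0$. Recursion (2.2) can be written as

$$h_{n+1}=(1-2a_n)h_n+2a_nHh_n+a_n\zeta_n,\qquad\zeta_n(i)=\min_uq_n(i,u)-(Th_n)_i.$$

Since $p(i,j,u,[\theta(n)])\to p(i,j,u)$ uniformly in $u$, we have $\|\zeta_n\|\le\epsilon_n\|h_n\|$ with $\epsilon_n\to0$. Put $v_n=\|h_n-V^*\|$. As soon as $a_n\le1/2$ and $\epsilon_n\le\eta/2$, Lemma 2.2 gives

$$v_{n+1}\le(1-\eta a_n)v_n+a_n\epsilon_n(v_n+\|V^*\|)\le v_n-\tfrac\eta2a_nv_n+o(a_n).$$

By Lemma 2.3, $v_n\to0$. ∎

The last step is Mandl's martingale argument [13], which is also used in [3]. Define

$$\Delta(i,u)=q(i,u)-\min_{u'}q(i,u')\ge0,\qquad C=\max_{i,u}\Delta(i,u),\qquad J_N=\frac1N\sum_{n=0}^{N-1}k(X_n,U_n).$$

The constant $C$ depends only on the true transition probabilities and on $k$.

THEOREM 4.2. *Under the assumptions of Section 2, $\beta$ is the optimal average cost, and the adaptive scheme satisfies*

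$$\beta\le\liminf_{N\to\infty}J_N\le\limsup_{N\to\infty}J_N\le\beta+Ca\quad\text{a.s.}$$

*In particular, for any $\varepsilon>0$ it is $\varepsilon$-optimal whenever $a<a_0(\varepsilon):=\varepsilon/(1+C)$.*

Proof. Under an arbitrary control strategy, (4.1) gives

$$E[k(X_n,U_n)+V^*(X_{n+1})-V^*(X_n)\mid\mathcal F_n]=\beta+E[\Delta(X_n,U_n)\mid\mathcal F_n].$$

Average over $n<N$ and apply the strong law for bounded martingale differences. The terms in $V^*$ telescope, leaving

$$J_N=\beta+\frac1N\sum_{n=0}^{N-1}E[\Delta(X_n,U_n)\mid\mathcal F_n]+o(1)\quad\text{a.s.}\tag{4.2}$$

So every strategy has $\liminf J_N\ge\beta$ a.s., and one that always minimizes $q(X_n,\cdot)$ has $J_N\to\beta$ a.s.

For the adaptive scheme, $Z_n$ minimizes $q_n(X_n,\cdot)$, and therefore

$$E[\Delta(X_n,U_n)\mid\mathcal F_n]\le\Delta(X_n,Z_n)+Ca\le2\|q_n-q\|_\infty+Ca.$$

By Theorems 3.1 and 4.1, $\|q_n-q\|_\infty\to0$ a.s. Substituting in (4.2) completes the proof. ∎

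The closing remark of [3], on unidentifiable models, is covered too. Let $\Theta_0$ be the set of $\theta\in A$ with the same transition probabilities as $\theta_0$. Suppose instead that $V$ vanishes exactly on $\Theta_0$, that (H1) holds on $A\setminus\Theta_0$, and that $[\cdot]$ is continuous at each point of $\Theta_0$. The proof of Theorem 3.1 then gives $\operatorname{dist}(\theta(n),\Theta_0)\to0$ a.s. This suffices for Section 4, which uses only the convergence of the transition probabilities.

**Appendix.** We show that (H2) cannot be replaced by the unnormalized condition (A3) of [3]. Nothing above depends on this example.

Take $S=\{1,2\}$, $D=\{0,1\}$ with $\psi$ uniform, $A=[-\frac14,\frac14]$, $\theta_0=0$, and

$$p(i,1,u,\theta)=\tfrac12+u\theta,\qquad k(i,u)=I\{i=2\}+u/8.$$

Here $K=4$ and $\beta=1/2$. On $A$ we have $g(\Phi,\theta)=-t\theta/(\frac14-\theta^2)$, where $t$ is the stationary probability of using control $1$, and $t\ge a/2$ for $a$-thick $\Phi$. So the model is identifiable, and $V(\theta)=100\theta^2$ satisfies (H1), uniformly away from $0$.

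Let $W(\theta)=\sqrt{1+\theta^2}$. Then $V'W'\ge8$ outside $A$, so [3] permits $\overline a=8$ and $\overline K=1$. Choose the extension $G$ to equal $4$ for $\theta\ge1$, and take $a_n=1/(n+2)$ and $\theta(0)=0$.

With probability at least $a/4$ we have $U_0=X_1=1$, and hence $\theta(1)=1$. On this event every later increment is at least $3a_n$, so $\theta(n)\to\infty$ and the radial retraction gives $[\theta(n)]=1/4$. By (2.2), $h_n(2)-h_n(1)\to1$. Consequently $q_n(i,1)-q_n(i,0)\to-1/8$, and $Z_n=1$ for all large $n$. Almost surely on this event,

$$J_N\to\tfrac12+\tfrac18(1-a/2)\ge\beta+\tfrac1{16},$$

however small $a$ is.
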